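# Exact Rule Induction from Balanced Databases in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Generalized rule induction asks for the $K$ conjunctive rules of largest J-measure in a database of $M$ records and $n$ attributes, with any attribute allowed in the conclusion. Suppose that each attribute takes $m$ values equally often, for a fixed $m$, and that conditions are equalities. We prove that the ITRULE algorithm of Smyth and Goodman, run breadth first, finds the exact answer without passing rule order $(1+o(1))\ln^2M/(2\ln m)+\log_2K$. For binary attributes the leading constant is sharp, and under the randomized Satisfiability Hypothesis no algorithm reduces the exponent of the running time to $(\log M)^{2-\eta}$. On the same binary databases, the best rule with a prescribed conclusion is NP-hard to approximate within any constant factor. Finally, for binary attributes with frequencies in $[\alpha,1-\alpha]$, where $\alpha<1/2$ is fixed, we determine the approximation threshold for the best rule. Every smaller ratio is attainable in quasi-polynomial time, and every larger one is NP-hard.**

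*Index Terms*—**Approximation threshold, branch and bound, computational complexity, information theory, J-measure, rule induction.**

## I. A Statement of the Complexity Problem

Suppose that a laboratory holds a large table of measurements, each split at its median into "high" and "low." One analyst is asked for the most informative rule that predicts a designated column. Another is asked for the most informative rule that predicts any column at all. The second task looks like many copies of the first. We shall see that the first is NP-hard even to approximate, while the second can be solved exactly in quasi-polynomial time.

Smyth and Goodman [1] named the second task *generalized rule induction*. They ranked rules by the J-measure and designed ITRULE, which stops specializing a rule once an information bound falls to the measure of the $K$th best rule found so far. In their experiments the search died out quickly. They left open whether the bound can overcome the exponential growth of the rule space [1, Secs. VII and IX], and they judged that even an average-case analysis would need unrealistic assumptions about the data.

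We answer the question in the worst case. The positive results assume nothing about the dependence between attributes, and restrict only the frequencies of single attributes. They rest on one observation: *a long conjunction that holds in many records contains informative rules among its own conditions.* Those rules raise the pruning threshold, so the conjunction causes its own removal. A classifier cannot use them, because they have the wrong conclusions.

Section II reviews earlier work, and Section III makes the observation quantitative. Section IV applies it to ITRULE. Section V shows that the resulting bound is sharp, and Section VI determines what survives when attributes are unbalanced. Proofs are collected in the Appendix.

## II. Background on the Complexity of Rule Search

Exact search over all conclusions has remained a practical method. Examples include the $K$-optimal rule discovery of Webb and Zhang [2] and Hämäläinen's Kingfisher [3]. Like ITRULE, these methods share one pruning threshold among all conclusions, and their speed is supported by experiment. We know of no earlier subexponential worst-case bound for finding the best rule of unrestricted order in balanced data.

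The principal hardness results fix the conclusion. Morishita and Sese [4] proved that optimizing a conjunction under statistical measures such as $\chi^2$ is NP-hard. Feldman, Guruswami, Raghavendra, and Wu [5] proved the strong inapproximability theorem on which both of our NP-hardness results rest. Angiulli, Ianni, and Palopoli [6] leave the conclusion free, but study measures such as support and confidence and prescribe a minimum rule length.

Closer in spirit to our upper bounds are condensed representations of itemsets. The free sets of Boulicaut, Bykowski, and Rigotti [7] exploit nearly exact rules inside an itemset, and the greedy step in our proof of Theorem 4 is a relative-error form of that idea. Calders and Goethals [8] showed that non-derivable itemsets have logarithmic size. These results concern the reconstruction of frequencies. For the J-measure, logarithmic order will turn out to be insufficient.

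Our lower bound borrows the encoding of partial assignments used by Pătraşcu and Williams [9] for dominating sets. The new difficulty is to suppress all the rules that the encoding attributes form among themselves. The Exponential Time Hypothesis was refuted in 2026 [10], [11], and we do not use it. As proposed in [12], we use the older *Satisfiability Hypothesis* of Stearns and Hunt [13]. Its randomized form says that for no $\delta>0$ can a bounded-error algorithm decide CNF formulas of length $L$ in time $O(2^{L^{1-\delta}})$.

## III. The Information Content of a Long Left-Hand Side

A database has $M$ records and $n$ nonconstant discrete attributes. All probabilities are unsmoothed empirical frequencies. A *proposition* assigns to one attribute a value that occurs in the data. A *rule* $S\to x$ consists of a nonempty set $S$ of propositions, its *conditions*, and a *conclusion* $x$, all on distinct attributes. Its *order* is $|S|$. For binary attributes this is the full language of [1]. For larger alphabets we exclude negated conditions.

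Let $N(S)$ count the records satisfying $S$. The J-measure, in nats, is

$$J(S\to x)=p(S)\,D\big(p(x|S)\,\|\,p(x)\big),\qquad D(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},$$

with $J=0$ if $N(S)=0$. We call $V=MJ$ the *value* of the rule. For a binary conclusion, $S\to x$ and $S\to\bar x$ have the same value, and we identify them. Ties among the $K$ best rules may be broken arbitrarily.

For $q\ge p$ we have

$$D(q\|p)\le q\ln(1/p).\tag{1}$$

This and its mirror image give the specialization bound of [1]: whenever $S'\supseteq S$,

$$V(S'\to x)\le B(S\to x):=\max\Big\{N(S,x)\ln\frac1{p(x)},\;N(S,\bar x)\ln\frac1{p(\bar x)}\Big\}.\tag{2}$$

Our first result is a converse in which the conclusion is allowed to change. For $0<\pi\le2/3$ put

$$U=\ln\frac{eM}{\pi},\qquad r(M,\pi)=\left\lceil\frac{(U+\ln 8U)^2}{2\ln(1/\pi)}\right\rceil .$$

For fixed $\pi$ this is $(1+o(1))\ln^2M/(2\ln(1/\pi))$.

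**Theorem 1:** *In any database, let $T$ consist of $r(M,\pi)+s$ propositions on distinct attributes, each of probability at most $\pi\le 2/3$. Then the propositions of $T$ form $2^s$ rules with distinct left-hand sides, each of value at least $N(T)\ln(1/\pi)$.*

To see where the square comes from, impose the propositions one at a time, and let $g$ be the number of surviving records in excess of $N(T)$. The rule that predicts the next proposition gains from all $g$ records and pays about $\ln(M/g)$ for each exception. It can fall short of the stated value only if a fraction of order $1/\ln(M/g)$ of the excess is removed. Each such failure increases $\ln^2(M/g)$ by a constant.

## IV. On the Complexity of ITRULE for Balanced Data

Call a database *balanced* if, for some $m\ge2$, every attribute takes $m$ values, each with probability $1/m$. This is the aim of equal-frequency quantization.

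*Breadth-first ITRULE* keeps the $K$ best rules evaluated so far. Let $V_{\min}$ be the smallest value on this list, or $-\infty$ while the list is incomplete. The algorithm proceeds as follows.

i) Evaluate all first-order rules.

ii) After finishing an order, discard from the search each rule of that order with $B\le V_{\min}$.

iii) If no rule of that order remains, stop. Otherwise evaluate, once each, the rules obtained by adding a condition to a remaining rule, and return to ii).

Comparisons can be made exactly, since $e^V$ and $e^B$ are rationals with $O(M\log M)$ bits.

**Theorem 2:** *Fix $m$. On every balanced database with $m$-valued attributes, breadth-first ITRULE returns $K$ best rules and evaluates no rule of order above*

$$t=r(M,1/m)+\lceil\log_2K\rceil .$$

*It therefore evaluates $O(n^{t+1})$ rules.*

The order of search matters. Take four records in which $X$ and $Y$ are independent fair bits, and let all other attributes be copies of $Y$. A depth-first search that starts with the conclusion $X$ sees only zero values, and it evaluates at least $2^{n-1}-1$ rules before moving on. The uniform joint distribution, offered as a worst case in [1], is consistent with Theorem 2 because it requires $M\ge2^n$.

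Freedom in the conclusion also matters. The following is a simple consequence of [5].

**Proposition 1:** *On balanced binary databases, it is NP-hard to approximate the best rule with a prescribed conclusion within any constant factor.*

Thus, unless NP has quasi-polynomial algorithms, classification on these databases is harder than generalized induction.

The bound on the order tolerates slight imbalance, such as a median split of an odd number of records. It also applies to other measures.

**Corollary 1:** *Let $s=\lceil\log_2K\rceil$.*

*i) If every proposition of a binary database holds in $M/2\pm\Delta$ records, where $\Delta\le M/6$, then $K$ best rules can be chosen with order less than $r(M,\frac12+\frac\Delta M)+\lceil10\Delta\rceil+2s$.*

*ii) In a balanced binary database, $K$ best rules under absolute leverage, $\chi^2$, or mutual information can be chosen with order less than $r(M,\frac12)+s$.*

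These guarantees are asymptotic. For $M=10^6$, $r(M,1/2)$ is about 300, far above the orders reached in the experiments of [1].

## V. The Sharpness of the Bound

For binary data and $K=1$, Theorem 2 gives the exponent $(1+o(1))\kappa(M)$, where

$$\kappa(M)=\frac{\ln^2M}{2\ln2}.$$

**Theorem 3:** *Fix $0<\eta<1$, and consider balanced binary databases.*

*i) There are arbitrarily large databases in which every best rule has order at least $(1-\eta)\kappa(M)$.*

*ii) There are arbitrarily large databases, with $n\ge M^{\Omega(1)}$, on which ITRULE evaluates at least $n^{(1-\eta)\kappa(M)}$ rules in any order of search.*

*iii) Suppose that some algorithm finds a best rule in time $n^{(1-\eta)\kappa(M)}(nM)^{O(1)}$. Then, for some $\delta>0$, CNF formulas with $v$ variables and at most $2^{\delta v^{1/3}}$ clauses of any width can be decided in randomized time $O(2^{(1-\delta)v})$.*

*iv) Under the randomized Satisfiability Hypothesis, no algorithm finds a best rule in time $(nM)^{O((\log M)^{2-\eta})}$.*

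Parts i)–iii) use no complexity hypothesis. The algorithms of [10], [11] are subexponential for each fixed clause width, but we know of no algorithm that achieves the conclusion of iii).

The construction makes the argument for Theorem 1 nearly tight at every step. It uses layers of noisy records, with small layers having low noise. Whichever conditions have been imposed, the surviving records contain just enough exceptions to spoil the next prediction.

## VI. Unbalanced Attributes: An Approximation Threshold

Call a binary database *$\alpha$-balanced* if every proposition has probability in $[\alpha,1-\alpha]$. Define

$$\beta_0=\ln\frac1{1-\alpha},\qquad \rho(\alpha)=\frac{\beta_0}{\Gamma},$$

$$\Gamma=\max\Big\{u\ln\frac1p:\ \alpha\le p\le1-\alpha,\ 0\le u\le1,\ D(u\|p)\le\beta_0\Big\}.\tag{3}$$

Let $J^*$ denote the measure of a best rule.

**Theorem 4:** *Fix $0<\alpha\le1/2$ and $\varepsilon>0$.*

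*i) Every $\alpha$-balanced database with $J^*>0$ has a rule of order $O_{\alpha,\varepsilon}(\min\{\ln M,\ln(1/J^*)\})$ and measure at least $(\rho(\alpha)-\varepsilon)J^*$. Such a rule can thus be found in quasi-polynomial time, and in polynomial time if $J^*$ is bounded below by a positive constant.*

*ii) If $\alpha<1/2$, it is NP-hard to find a rule of measure at least $(\rho(\alpha)+\varepsilon)J^*$ in an $\alpha$-balanced database. This holds even when $J^*$ is bounded below by a suitable positive constant depending on $\alpha$ and $\varepsilon$.*

Since $\Gamma\le\ln(1/\alpha)$, the threshold tends to 1 as $\alpha\to1/2$. Numerically, it is about 0.79, 0.63, and 0.34 at $\alpha=0.45$, $0.4$, and $0.25$. As $\alpha\to0$, Pinsker's inequality gives $\Gamma\to1/e$, which is the 0.53-bit ceiling of [1] expressed in nats. Hence $\rho(\alpha)\sim e\alpha$.

## VII. Conclusion

On balanced data the specialization bound does overcome the growth of the rule space, provided that all conclusions are searched together. For binary attributes the worst-case order of a best rule is asymptotic to $\ln^2M/(2\ln2)$ along an infinite sequence of sizes, and it never exceeds this by more than a factor $1+o(1)$. With a fixed amount of imbalance, short rules retain the fraction $\rho(\alpha)$ of the optimum, up to an arbitrarily small loss, and doing better is NP-hard. As in [1], rules are ranked individually. Selecting a nonredundant set of rules is a different problem, which we have not addressed.

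## Appendix

### A. Proof of Theorem 1

Write $\beta=\ln(1/\pi)$, $\lambda=\ln8U$, $a=N(T)$, and $r=r(M,\pi)\ge2$. Split $T$ into $y_1,\dots,y_r$ and a set $R$ of size $s$. Fix $R'\subseteq R$ and put $S_j=R'\cup\{y_1,\dots,y_{j-1}\}$. Different choices of $R'$ give different left-hand sides, so it suffices to find $j$ with $S_j\neq\emptyset$ and $V(S_j\to y_j)\ge a\beta$.

If $a=0$, take $j=r$. If $a\ge1$, an empty left-hand side has value $0<a\beta$. We therefore need only refute the assumption that $V(S_j\to y_j)<a\beta$ for all $j$.

Let $f=N(S_j)$ and $g_j=f-a$. Let $d$ of these $f$ records violate $y_j$, so that $d\le g_j$ and $g_{j+1}=g_j-d$. The binary entropy satisfies $fH(d/f)\le d\ln(ef/d)$. Hence

$$V(S_j\to y_j)\ge(f-d)\beta-fH(d/f)\ge f\beta-d\ln\frac{eM}{\pi d}.$$

The assumption gives $g_j\beta<d\ln(eM/(\pi d))$, and in particular $d\ge1$. Put $z=g_j/d$ and $u_j=\ln(eM/(\pi g_j))$. Then $1+\beta\le u_j\le U$ and

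$$\beta z<u_j+\ln z .$$

Since $\beta>0.4$ and $\ln z<z/5+0.61$, we get $z<5u_j+3.05<8U$. Substituting this bound gives $\beta z<u_j+\lambda$. For $j<r$ it follows that

$$u_{j+1}-u_j=-\ln(1-1/z)\ge\frac1z>\frac{\beta}{u_j+\lambda}.$$

Thus $(u_j+\lambda)^2$ increases by more than $2\beta$ at each step. It starts above $(1+\beta)^2>2\beta$. Consequently $(U+\lambda)^2>2\beta r$, contrary to the definition of $r$. ∎

### B. Proofs of Theorem 2 and Corollary 1

Suppose that order $j$ is finished. Any unevaluated rule of order at most $j$ specializes a discarded rule. By (2), and because $V_{\min}$ never decreases, its value is at most $V_{\min}$. At termination the same holds for unevaluated rules of every order, which proves correctness.

It also follows that if $K$ rules of order at most $j$ have value at least some number, then so does $V_{\min}$. Indeed, either all $K$ were evaluated or one of them has value at most $V_{\min}$.

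Now let $|S|=t$. Theorem 1 supplies $K$ rules of smaller order with value at least $N(S)\ln m\ge B(S\to x)$. Every evaluated rule of order $t$ is therefore discarded. The number of rules evaluated is at most $nm\sum_{j\le t}\binom nj m^j\le me^mn^{t+1}$. This proves Theorem 2.

For the corollary, choose $K$ best rules of least total order. None of them can have $K$ shorter rules that are at least as good, since one of those could replace it. It suffices to exhibit such rules whenever the order is too large.

*Part i):* Let $\pi=\frac12+\frac\Delta M$ and $r=r(M,\pi)$, and suppose that $|S|\ge r+\lceil10\Delta\rceil+2s$. Put $a=N(S)$, and take a minimal $S_0\subseteq S$ with $N(S_0)=a$. The set $S_0$ is nonempty. If $|S\setminus S_0|>s$, the sets $S_0\subseteq S'\subsetneq S$ give at least $K$ shorter rules of equal value.

Otherwise choose $T\subseteq S_0$ of size $r+s$, which omits at least $10\Delta$ conditions. By minimality, each condition of $S_0$ is the only one of $S_0$ violated by some record. Hence $N(T)\ge a+10\Delta$. Moreover,

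$$a\ln\frac\pi{1-\pi}\le\frac{2M}3\cdot\frac{6\Delta}M\le10\Delta\ln\frac1\pi .$$

So $V(S\to x)\le a\ln\frac1{1-\pi}\le N(T)\ln\frac1\pi$, and Theorem 1 applies.

*Part ii):* Suppose that a rule covers $f>0$ records, of which $d\le f/2$ take the minority value of the conclusion. The standard inequality $D(\frac{1+z}2\|\frac12)\le z^2\ln2$ gives

$$\frac V{\ln2}\le\frac{(f-2d)^2}f\le f-2d\le f.\tag{4}$$

Absolute leverage is $(f-2d)/(2M)$, and $\chi^2=\frac{(f-2d)^2}f\cdot\frac M{M-f}$. Mutual information, multiplied by $M$, is

$$V+(M-f)\,D\Big(\frac12+\frac{f-2d}{2(M-f)}\,\Big\|\,\frac12\Big).$$

Each expression is a nondecreasing function of the four quantities in (4), the last by convexity of $D$. If $|S|\ge r(M,\frac12)+s$, all four quantities are at most $N(S)$ for the rule $S\to x$. They are at least $N(S)$ for the shorter rules supplied by Theorem 1. Rules covering no record have measure zero and cause no difficulty. ∎

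### C. Proof of Theorem 3

Choose a rational $0<\varepsilon<1/2$ such that $C=(1+\varepsilon)(1+3\varepsilon)^2$ satisfies $(1-\eta)C<1$. Let $\ell$ be a large integer, to which all asymptotic notation refers. Set

$$c=(1+\varepsilon)\ln2,\qquad k=\lfloor\ell^2/(2c)\rfloor-1,\qquad b=\lfloor\varepsilon\ell\rfloor,\qquad v=kb,$$

$$w=\lceil e^{\varepsilon\ell/2}\rceil,\qquad E=e^{(1+\varepsilon)\ell},\qquad A=\lceil e^{(1+3\varepsilon)\ell}\rceil .$$

Let $\varphi$ be a CNF formula with $v$ variables and at most $w/2$ clauses. Divide the variables into $k$ blocks of size $b$. For each block introduce a *group* of $2^b$ binary attributes, called *selectors*, one for each assignment to the block. Add one further attribute $X$. Thus $n=k2^b+1\le e^{\varepsilon\ell}$.

We first generate independent *noise records*. For $i=1,\dots,\ell$, layer $i$ has $\lceil Ee^{-i/2}\rceil$ records. In each of them, every attribute, including $X$, is independently set to 1 with probability $e^{-c/i}$. One uniformly chosen group is then reset to all zeros.

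For a set $S$ of attributes, let $g(S)$ count the noise records that equal 1 throughout $S$. For $Y\notin S$, let $d(S,Y)$ count those among them with $Y=0$.

**Lemma A.1:** *With probability $1-o(1)$, the following hold for all nonempty $S$ and all $Y\notin S$.*

*a) If $S$ meets every group, then $g(S)=0$.*

*b) If $|S|\le k+1$ and $S$ misses a group, then $g(S)\ge e^{\varepsilon\ell}/(4k)$.*

*c) If $g(S)\ge w/2$, then $d(S,Y)\log_2(A/g(S))\ge(1+\varepsilon/2)g(S)$.*

*d) Every attribute is 0 in at least $E/4$ noise records.*

*Proof:* Part a) holds by construction. In layer 1 the expected number of zeros of any attribute exceeds $0.3E$, so Chernoff's bound gives d).

Let $\nu$ be the fraction of groups missed by $S$, and put $\sigma=\sqrt{2c|S|}$. Since

$$\frac i2+\frac{c|S|}i=\sigma+\frac{(i-\sigma)^2}{2i},$$

the expected contribution of layer $i$ to $g(S)$ lies between one and two times

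$$\nu Ee^{-\sigma}e^{-(i-\sigma)^2/(2i)}.\tag{5}$$

Let $\mu$ be the mean of $g(S)$. Summing (5) gives the first bound below, and taking $i=\lceil\sigma\rceil$ gives the second:

$$\mu\le2\ell\nu Ee^{-\sigma},\qquad\qquad \mu\ge\tfrac12\nu Ee^{-\sigma}\quad\text{if }\sigma\le\ell.\tag{6}$$

There are $\exp(O(\ell^3))$ pairs $(S,Y)$ with $|S|\le4k$. The mean of $d(S,Y)$ is at least $(1-e^{-c/\ell})\mu$. If $\mu\ge w/4$, Chernoff's bound places both $g(S)$ and $d(S,Y)$ within a factor $1\pm1/\ell$ of their means, except with probability $\exp(-\Omega(w/\ell^3))$. If $\mu<w/4$, it gives $g(S)<w/2$, except with probability $\exp(-\Omega(w))$. Since $w$ is exponential in $\ell$, all these estimates hold together with probability $1-o(1)$.

In b) we have $\sigma\le\ell$ and $\nu\ge1/k$. Then $\mu\ge e^{\varepsilon\ell}/(2k)\ge w/4$, and b) follows.

For c), note that $|S|=4k$ gives $\sigma=(2-o(1))\ell$, so that $\mu<1$ and $g(S)<w/2$. The same bound on $g$ holds for all larger sets. The hypothesis of c) therefore implies $|S|<4k$ and $\mu\ge w/4$.

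If any layer has $i>\sigma+\varepsilon\ell$, then $\sigma<\ell$. By (5) and (6), such layers contribute at most $4\ell e^{-\varepsilon^2\ell/2}\mu=o(\mu)$ to the mean. Hence

$$d(S,Y)\ge(1-o(1))\big(1-e^{-c/(\sigma+\varepsilon\ell)}\big)\mu=(1-o(1))\frac{c\,g(S)}{\sigma+\varepsilon\ell}.$$

Also $g(S)\le4\ell Ee^{-\sigma}$, so $\ln(A/g(S))\ge\sigma+\varepsilon\ell$. Multiplying the two estimates and using $c/\ln2=1+\varepsilon$ proves c). ∎

Assume from now on that a)–d) hold. The first half of the database consists of:

- the noise records;
- $A$ records of all ones;
- for each selector, $w$ records in which that selector alone is 0;
- for each clause, one record with $X=0$, in which a selector is 0 exactly when its assignment makes a literal of the clause true.

Let $h$ be the size of this half, and let $z_Y$ count the zeros of attribute $Y$ in it. Put $\tau=A+(n-1-k)w$. There are fewer than $1.6E$ noise records, so for large $\ell$

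$$h-\tau\le2E,\qquad E/4\le z_Y\le2E,\qquad \sum_Yz_Y\le A\le h\le2A .$$

The second half also has $h$ records. For each $Y$, exactly $z_Y$ of them are *unit records*, in which $Y$ alone is 1. The rest are all zeros. The database is balanced, with $M=2h$.

Each assignment to the variables of $\varphi$ determines $k$ selectors. Its *assignment rule* says that if these selectors are all 1, then $X=1$.

**Lemma A.2:** *A rule has $V\ge\tau\ln2$ if and only if it is the rule of a satisfying assignment.*

*Proof:* The rule of a satisfying assignment covers exactly $\tau$ records and has no exception. Its value is $\tau\ln2$.

Conversely, suppose that $W=V/\ln2\ge\tau$. Orient the conclusion so that the rule covers $f\le h$ records with $d\le f/2$ exceptions. By (4),

$$\tau\le W\le f-2d.\tag{7}$$

Thus $d\le E$ and $f-d\ge A$. The function $\psi(y)=y\log_2(A/y)$ is increasing on $[0,E]$, and

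$$W=f-\frac{fH(d/f)}{\ln2}\le f-\psi(d).\tag{8}$$

If $d\ge E/4$, then $\psi(d)\ge\varepsilon\ell E/2>2E\ge h-\tau$, contradicting $W\ge\tau$. So $d<E/4$.

Two propositions $Y=1$ and $Y'=0$ hold together in at most $z_Y+z_{Y'}<A$ records. The conditions and conclusion therefore all specify the same bit. If that bit is 0, the unit records of the concluding attribute give at least $E/4$ exceptions. If it is 1 and there is only one condition, the unit records of that condition do the same. Hence the bit is 1, the order is at least two, and only records of the first half are covered.

Let $S$ be the set of attributes in the conditions, let $j$ of them be selectors, and let $Y$ be the concluding attribute. Write $g=g(S)$, and let $q\le w/2$ be the number of clause records covered. Then

$$f=\tau+(k-j)w+g+q.\tag{9}$$

*Case i) $g\ge w/2$:* By Lemma A.1 c), and since $d(S,Y)\le \min\{d,g\}$,

$$\psi(d)\ge\psi(d(S,Y))\ge d(S,Y)\log_2(A/g)\ge(1+\varepsilon/2)g .$$

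Equations (8) and (9) give $W\le\tau+(k-j+\frac12)w-\varepsilon g/2$. This is less than $\tau$ if $j>k$. If $j\le k$, then $S$ misses a group by a), and b) gives $\varepsilon g/2>(k+1)w$. Again $W<\tau$, so this case cannot occur.

*Case ii) $g<w/2$:* If $j>k$, then (9) gives $f<\tau$. So $j\le k$, and b) forces $S$ to meet every group. Thus $S$ has exactly one selector from each group, $g=0$, and $f=\tau+q$. If $Y$ were a selector, we would have $d\ge w$, contradicting (7). Hence $Y=X$ and $d=q$. Now (7) forces $q=0$, which means that the assignment satisfies every clause. ∎

To finish, note that $\ln M=(1+3\varepsilon)\ell+O(1)$ and $n^k=2^{(1+o(1))v}$. Therefore $n\ge M^{\Omega(1)}$ and

$$\kappa(M)=(C+o(1))k,\qquad n^{\kappa(M)}=2^{(C+o(1))v}.\tag{10}$$

For i), take $\varphi$ satisfiable. Every best rule then has order $k\ge(1-\eta)\kappa(M)$.

For ii), take $\varphi$ unsatisfiable, so that $V_{\min}<\tau\ln2$ throughout the search. Every generalization of an assignment rule has $B\ge\tau\ln2$. It also covers a clause record, so the additional test in [1] for transition probability 0 or 1 never applies. All $2^v$ assignment rules are therefore evaluated, and (10) gives the claim.

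For iii) and iv), pad a given formula with unused variables. We have $v=\Theta(\ell^3)$, and consecutive admissible values of $v$ have ratio $1+o(1)$. The database can be sampled in time $2^{O(\ell)}$, since rounding the probabilities to $O(\ell)$ bits changes its distribution by $o(1)$. By Lemma A.2, a best rule reveals a satisfying assignment whenever there is one. Since $w=2^{\Theta(v^{1/3})}$, iii) follows from (10). For a formula of length $L$ we can take $\ell=\Theta(L^{1/3})$. An algorithm as in iv) would then decide it in randomized time $2^{O(L^{1-\eta/3})}$. ∎

### D. Proof of Proposition 1

Theorem 1.1 of [5] states the following. For every constant $\varepsilon>0$, given labeled Boolean examples on which some conjunction has agreement at least $1-\varepsilon$, it is NP-hard to find a halfspace with agreement at least $\frac12+\varepsilon$.

Write $q_+$ and $q_-$ for the fractions of positive and negative examples that a conjunction accepts.

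**Lemma A.3:** *Fix $0<\omega<1/2$. Given that some conjunction has $q_+\ge1-\omega$ and $q_-\le\omega$, it is NP-hard to find one with $|q_+-q_-|>2\omega$.*

*Proof:* Apply the cited theorem with $\varepsilon=\omega/3$. If the fraction of positive examples is not within $\omega/3$ of $1/2$, a constant halfspace is an answer. Otherwise the promised conjunction has $q_+\ge1-\omega$ and $q_-\le\omega$. A conjunction with $|q_+-q_-|>2\omega$, or its complement, has agreement at least $\frac12+\omega-\frac\omega3$. Both are halfspaces. ∎

To prove the proposition, replicate the examples until the two classes have equal size. Replace each example $z$ by four records: two copies of $z$ with its label, and its bitwise complement once with each label. The resulting database is balanced.

A rule that concludes the label has $f-2d=M|q_+-q_-|/4$. Pinsker's inequality and (4) give

$$\tfrac1{32}|q_+-q_-|^2\le J\le\tfrac14|q_+-q_-|.$$

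For small enough $\omega$, a constant-factor approximation therefore solves the problem of Lemma A.3. ∎

### E. Proof of Theorem 4

Write $\rho=\rho(\alpha)$. The pair $(u,p)=(1,1-\alpha)$ is feasible in (3), so $\rho\le1$.

*Part i):* Choose $0<\delta<\alpha$ with $D(1-\delta\|1-\alpha)\ge(1-\varepsilon)\beta_0$. Let $S\to x$ be a best rule, oriented so that $p(x|S)\ge p:=p(x)$. Starting from $S'=\emptyset$, keep adding to $S'$ any condition $y\in S$ with $p(y|S')<1-\delta$. At least one is added, because $\delta<\alpha$.

At the end, $|S'|\le\delta^{-1}\ln(1/p(S))$. We have $p(S)\ge\max\{1/M,\ J^*/\ln(1/\alpha)\}$, and $J^*\le1/e$ by [1, eq. (7)]. So $S'$ has the required size, and we are done if $S'=S$.

Otherwise put $F=p(S')$ and $u=p(x|S')$. By (1),

$$J^*\le p(S,x)\ln(1/p)\le Fu\ln(1/p).$$

*Case i) $u\ln(1/p)\le\Gamma$:* Any $y\in S\setminus S'$ has $p(y|S')\ge1-\delta$ and $p(y)\le1-\alpha$. Hence

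$$J(S'\to y)\ge(1-\varepsilon)F\beta_0\ge(\rho-\varepsilon)J^*.$$

*Case ii) $u\ln(1/p)>\Gamma$:* Put $u_0=\Gamma/\ln(1/p)<u$. The pair $(p,p)$ is feasible in (3), so $u_0\ge p$. No pair $(u',p)$ with $u'>u_0$ is feasible, so continuity gives $D(u_0\|p)\ge\beta_0$. In particular $u_0>p$. By convexity,

$$D(u\|p)\ge\beta_0\frac{u-p}{u_0-p}\ge\beta_0\frac u{u_0}=\rho\,u\ln\frac1p .$$

Thus $J(S'\to x)\ge\rho J^*$.

*Part ii):* The feasible set in (3) is convex with nonempty interior. We can therefore fix a rational interior point $(u,p)$ with

$$(\rho+\varepsilon)\,u\ln(1/p)>\beta_0.\tag{11}$$

Let $\omega$ be a small rational constant. Below, $o(1)$ refers to $\omega\to0$ and is uniform over instances. Fix an integer $t\ge1/\omega$ with $(1-\alpha)^t\le\omega^2$, and a rational $\theta\in[1-\alpha-2\omega,\,1-\alpha-\omega]$.

Take an instance of Lemma A.3. Adjoin the complement of each coordinate, so that the promised conjunction uses only conditions "$=1$." The attributes of our database are $X$ and $t$ disjoint copies of these coordinates. Records follow a mixture of two distributions.

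- The *core* has weight $\omega$. Set $X=1$ with probability $u$, and draw a uniform example with label $X$. Write it into one uniformly chosen copy, and fill all other copies with ones.
- The *background* has weight $1-\omega$. Here the attributes are $(t+1)$-wise independent. The attribute $X$ is 1 with probability $p$, and every other attribute is 1 with probability $\theta$.

The background has a sample space of polynomial size, by the usual polynomial construction [14]. Factor a common denominator of $p$ and $\theta$ into prime powers $Q$. For each $Q$, take the smallest extension of $\mathrm{GF}(Q)$ with at least $n$ elements, evaluate a random polynomial of degree at most $t$ at $n$ distinct points, and keep one coordinate of each value. Together these give $(t+1)$-wise independent uniform symbols, from which the bits are read off. The mixture is thus the empirical distribution of a database constructible in polynomial time.

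Each overall marginal is within $\omega$ of the corresponding background marginal. For small $\omega$, the database is $\alpha$-balanced.

For a conclusion of prior probability $p'$, define

$$\Phi(a,a')=(a+a')\,D\Big(\frac a{a+a'}\,\Big\|\,p'\Big),\qquad \Phi(0,0)=0,$$

so that $J(S\to y)=\Phi(p(S,y),p(S,\bar y))$. This function is homogeneous, and it is subadditive by the log-sum inequality. It is also uniformly continuous for $a,a'\in[0,1]$ and $p'\in[\alpha,1-\alpha]$.

Consider the rule that imposes the promised conjunction on all $t$ copies and concludes $X=1$. Its order is at least $t$, so its background probability is at most $\omega^2$. Hence

$$J^*\ge\omega\,\Phi(u+O(\omega),O(\omega))=\omega\big(u\ln(1/p)-o(1)\big).\tag{12}$$

Now consider an arbitrary rule, written so that its conclusion specifies the value 1. The background contributes $O(\omega^2)$ to the subadditive bound. Indeed, if the order exceeds $t$, the background probability is at most $\omega^2$ and the divergence is at most $\ln(1/\alpha)$. Otherwise the conclusion is independent of the conditions in the background, and its probability there is within $\omega$ of the prior. Therefore

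$$J\le\omega\,\Phi(a,a')+O(\omega^2),$$

where $a$ and $a'$ are the probabilities within the core that the conditions hold with the conclusion true and false, respectively.

*Case i) The conclusion is not on $X$:* Then $a'\le1/t$ and $p'\ge1-\alpha-3\omega$. So $\Phi\le a\ln\frac1{p'}+a'\ln\frac1{1-p'}\le\beta_0+o(1)$.

*Case ii) The conclusion is on $X$, and some condition specifies 0:* Then $a+a'\le1/t$, so $\Phi=o(1)$.

*Case iii) The conclusion is on $X$, and all conditions specify 1:* The conditions form $t$ possibly empty conjunctions, one per copy. If $\bar q_+$ and $\bar q_-$ are their average acceptance rates, then $a=u\bar q_+$ and $a'=(1-u)\bar q_-$. Should all $t$ conjunctions have $|q_+-q_-|\le2\omega$, we would get

$$\Phi=\bar q_+D(u\|p)+o(1)\le\beta_0+o(1).$$

Thus $J\le\omega(\beta_0+o(1))$ unless the rule falls under case iii) and one of its $t$ conjunctions has $|q_+-q_-|>2\omega$. Fix $\omega$ small enough. By (11) and (12), every rule of measure at least $(\rho+\varepsilon)J^*$ then yields a solution to the problem of Lemma A.3. Finally, (12) bounds $J^*$ below by a positive constant. ∎

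## References

[1] P. Smyth and R. M. Goodman, "An information theoretic approach to rule induction from databases," *IEEE Trans. Knowl. Data Eng.*, vol. 4, pp. 301–316, 1992.

[2] G. I. Webb and S. Zhang, "K-optimal rule discovery," *Data Mining Knowl. Discov.*, vol. 10, pp. 39–79, 2005.

[3] W. Hämäläinen, "Kingfisher: An efficient algorithm for searching for both positive and negative dependency rules with statistical significance measures," *Knowl. Inf. Syst.*, vol. 32, pp. 383–414, 2012.

[4] S. Morishita and J. Sese, "Traversing itemset lattices with statistical metric pruning," in *Proc. ACM PODS*, 2000, pp. 226–236.

[5] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu, "Agnostic learning of monomials by halfspaces is hard," *SIAM J. Comput.*, vol. 41, pp. 1558–1590, 2012; arXiv:1012.0729.

[6] F. Angiulli, G. Ianni, and L. Palopoli, "On the complexity of inducing categorical and quantitative association rules," arXiv:cs/0111009, 2001.

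[7] J.-F. Boulicaut, A. Bykowski, and C. Rigotti, "Free-sets: A condensed representation of Boolean data for the approximation of frequency queries," *Data Mining Knowl. Discov.*, vol. 7, pp. 5–22, 2003.

[8] T. Calders and B. Goethals, "Non-derivable itemset mining," *Data Mining Knowl. Discov.*, vol. 14, pp. 171–206, 2007.

[9] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. ACM–SIAM SODA*, 2010, pp. 1065–1075.

[10] OpenAI, "The Exponential Time Hypothesis is false," preprint, Oct. 2026.

[11] Claude (Anthropic), "A $2^{o(n)}$ time algorithm for 3-SAT," manuscript, Oct. 2026.

[12] MIT Hardness Group *et al.*, "ETH is dead, long live SH," arXiv:2611.02650, 2026.

[13] R. E. Stearns and H. B. Hunt III, "Power indices and easier hard problems," *Math. Syst. Theory*, vol. 23, pp. 209–225, 1990.

[14] A. Joffe, "On a set of almost deterministic $k$-independent random variables," *Ann. Probab.*, vol. 2, pp. 161–162, 1974.
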